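# On the Complexity of Hard Prompts for a Fixed Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard prompts are optimized for a language model whose weights are frozen. Yu et al. (2026) proved that this optimization is NP-hard, but their transformer and its vocabulary change with the instance. We determine the complexity when the transformer is fixed and only the task, of size $n$, is the input. First, we construct one two-layer softmax transformer, with 21 tokens and no positional encoding, for which finding an optimal prompt is NP-hard. Second, for every fixed transformer of head dimension $k$, with rotary or no positional encoding, we find a polynomial-length prompt within $1/\mathrm{poly}(n)$ of the optimal loss in time $n^{O((\log n/\log\log n)^k)}$. Third, under the exponential time hypothesis, this exponent is optimal for every $k$, even if an error of $n^{0.99}$ is allowed. The same arguments give a tight bound on the number of essentially different prompts and a generalization bound that is independent of the prompt length.

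## 1 Introduction

A hard prompt is a sequence of tokens placed before every query of a task. It adapts a language model without any training (Brown et al., 2020), and it is often found by minimizing the loss over token sequences (Shin et al., 2020). Yu et al. (2026) studied the complexity, expressive power and generalization of such prompts. Their main theorem reduces 3-SAT to the existence of a polynomial-length prompt with a given loss.

That reduction writes the formula into the weights and uses one token for each variable and clause. A user of a language model has a single transformer and many tasks. We study three questions in this setting. Throughout, $n$ is the number of tokens in the task, $k$ is the dimension of the attention keys, and the positional encoding is rotary or absent.

**Question 1: How hard is prompt optimization when the transformer is fixed?**

**Theorem 1.1 (Informal).** There is one two-layer transformer for which finding an optimal prompt is NP-hard, even for a single query-answer pair. This holds for every polynomial bound on the prompt length, and with no bound (Theorem 4.2).

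This strengthens the hardness theorem of Yu et al. within their own model. Our reduction has a very small gap in the loss. The next result shows that this is unavoidable and gives the cost of approximation.

**Theorem 1.2 (Informal).** For every fixed transformer, the optimal loss of a polynomial-length prompt can be reached within $1/\mathrm{poly}(n)$ in time
$$n^{O\left((\log n/\log\log n)^k\right)}$$
(Theorem 4.4). Under the exponential time hypothesis, for each $k$ there is a two-layer transformer for which $O$ cannot be replaced by $o$, even for error $n^{0.99}$ (Theorem 4.5).

**Question 2: How much information can a prompt pass to a fixed transformer?**

**Theorem 1.3 (Informal).** On pairs of size at most $n$, the loss under any prompt is determined, up to error 1, by $O(\log^{k+1}n/(\log\log n)^k)$ bits of information about that prompt. This bound is tight (Theorem 5.1).

**Question 3: Must the sample size grow with the prompt length?**

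**Theorem 1.4 (Informal).** For a fixed transformer and pairs of size at most $n$, a number of samples polylogarithmic in $n$ gives uniform generalization over prompts of all lengths, with a small slack in the loss threshold (Theorem 6.1).

**Summary.** Our contributions are as follows.

- We prove NP-hardness of prompting for a single small softmax transformer.
- We give a quasi-polynomial approximation algorithm and a matching conditional lower bound.
- We bound the expressive power and the sample complexity of prompts independently of their length.

## 2 Related work

**Complexity of prompting.** The closest work is Yu et al. (2026), whose model and loss we use. Sälzer et al. (2025a,b) study whether a given transformer accepts some input, with the network as part of the instance. Feng and Stiller (2026) prove that output avoidance is coNP-complete for two attention layers, with the graph encoded in the weights, and give algorithms for local attention followed by one global layer. They also prove hardness for a fixed decoder, which uses saturated attention, normalization and a generated chain of thought. Those tools are unavailable here: in a fixed softmax transformer, each of $t$ visible positions receives weight $\Theta(1/t)$. We know of no earlier hardness result for a fixed transformer in this model, and no earlier subexponential algorithm covering all depths.

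**Capacity and generalization of prompts.** Meyer et al. (2025, 2026) bound the number of outputs reachable by prompts of any length, using Wasserstein covers. At precision $\varepsilon$ and embedding dimension $w$, the logarithm of their bound has order $\varepsilon^{-w}\log(1/\varepsilon)$. We cover the loss functions directly and obtain a polylogarithmic dependence on $1/\varepsilon$. Akinwande et al. (2024) give PAC-Bayes bounds for prompts, and Yu et al. give a uniform bound that grows with the prompt length.

**Techniques.** Several ingredients are known.

- Summarizing exponential sums by Taylor coefficients goes back to the fast Gauss transform (Greengard and Strain, 1991). For attention, see Alman and Song (2023) and the streaming bounds of Chen et al. (2026).
- Trimming the states of a dynamic program is due to Ibarra and Kim (1975).
- Counting by uniform attention appears in Bhattamishra et al. (2020).
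- Yin and Gao (2026) recover an input from exponential moments in a fixed softmax transformer with continuous feedback.
- Grouping variables (Traxler, 2008) and reductions of subexponential size (Aaronson et al., 2014) are standard tools for conditional lower bounds.

The main new construction stores an assignment in the attention sums of a prompt and lets the answer text test it.

## 3 Prerequisite

### 3.1 Data and autoregressive transformer

The vocabulary is $\Sigma=\{\sigma_0,\dots,\sigma_T\}$, where $\sigma_0$ is the stop token. Prompts, queries and answers are sequences of the other tokens, and queries are nonempty. We write $\oplus$ for concatenation and $z_+=\max(z,0)$.

A transformer $\mathcal F$ embeds each token as a row vector. Each layer maps the matrix $h$ of rows to
$$h+\mathrm{ATT}(h)+\mathrm{FNN}(h+\mathrm{ATT}(h)).$$
Here FNN is a ReLU network with one hidden layer, applied to each row, and ATT is a sum of causal heads. At position $t$, a head averages the vectors $h_rW_V$, $r\le t$, with the softmax of the scores
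$$h_tW_QA^{t-r}W_Kh_r^{\top}.$$
The matrix $A$ is orthogonal of size $k\times k$, and $k$ is the *head dimension*. This covers rotary encoding (Su et al., 2024). The choice $A=I$ means no positional encoding.

An affine map of the last row gives the logits $\mathcal F(x)$, whose softmax is the next-token distribution. The loss $\mathcal L(\mathcal F,x,y)$ is the negative natural logarithm of the probability of generating $y\oplus\sigma_0$ from $x$.

The weights are fixed real numbers whose first $b$ bits are computable in time $\mathrm{poly}(b)$. Implied constants may depend on $\mathcal F$.

**Remark 3.1.** Yu et al. allow arbitrary bounded matrices $A_{t-r}$ and take all widths equal. Our lower bounds use $A=I$, so they hold in their model after padding with zeros. Our upper bounds need the form $A^{t-r}$.

### 3.2 Polynomial-length prompt

A task $S=\{(x_i,y_i)\}_{i=1}^N$ has *size* $n=\sum_i(\mathrm{len}(x_i)+\mathrm{len}(y_i))$. The loss of a prompt $\mathcal P$ on $S$ is $\frac1N\sum_i\mathcal L(\mathcal F,\mathcal P\oplus x_i,y_i)$. For rational $c,d>0$, a *$(c,d)$-prompt* is a prompt of length at most $c\max_i\mathrm{len}(y_i)^d$.

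For $z\ge16$, put
$$\Phi_k(z)=\frac{(\ln z)^{k+1}}{(\ln\ln z)^k},$$
and put $\Phi_k(z)=\Phi_k(16)$ for smaller $z$. Thus $2^{\Theta(\Phi_k(n))}=n^{\Theta((\log n/\log\log n)^k)}$.

We use the exponential time hypothesis (ETH) through one consequence: 3-colorability of graphs with $v$ vertices cannot be decided in time $2^{o(v)}$ (Impagliazzo et al., 2001).

## 4 Computational complexity for a fixed transformer

**Definition 4.1.** Fix $\mathcal F,c,d$ and a function $\varepsilon(n)\ge0$. The input of $\mathbf{Prompt}_{\mathcal F,c,d}[\varepsilon]$ is a task of size $n$ and a rational $\alpha$ with $O(n)$ bits. One must accept if some $(c,d)$-prompt has loss at most $\alpha$, and reject if all have loss greater than $\alpha+\varepsilon(n)$.

The case $\varepsilon=0$ is the problem of Yu et al. with $\mathcal F,c,d$ fixed. Hardness for a positive gap implies hardness for $\varepsilon=0$.

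For each $k\ge1$, Appendix A.1 constructs a transformer $\mathcal F_k$. It has two layers, at most two heads per layer, head dimension $k$, $4k+17$ tokens, integer weights and no positional encoding.

**Theorem 4.2.** For all $c,d>0$ and $\xi\in(0,1)$, the promise problem $\mathbf{Prompt}_{\mathcal F_1,c,d}[2^{-n^\xi}]$ is NP-complete. Hardness holds for a single pair with a one-token query, and it persists when the length bound is removed. In particular, finding an optimal prompt for $\mathcal F_1$ is NP-hard.

**Proof Idea.** The second layer sees the prompt through sums $f(q)=\sum_re^{q\cdot\kappa_r}v_r$. By interpolation, a prompt can give $f$ any prescribed small values on a grid. The answer moves $q$ among the grid points by changing token frequencies, and incurs extra loss when the stored values violate a constraint. Sums of fractions with consecutive denominators provide exponential accuracy with polynomially many tokens.

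Without positional encoding, the depth cannot be reduced unless $\mathrm P=\mathrm{NP}$.

**Proposition 4.3.** If $\mathcal F$ has one layer and no positional encoding, then $\mathbf{Prompt}_{\mathcal F,c,d}[2^{-n}]$ is solvable in polynomial time.

For any depth, approximation is much cheaper than exhaustive search.

**Theorem 4.4.** Let $\mathcal F$ have head dimension $k$. Given a task of size $n$, an integer $m\ge1$ and $\varepsilon\in(0,1]$, one can find a prompt of length at most $m$ whose loss is within $\varepsilon$ of the minimum over such prompts, in deterministic time $2^{O(\Phi_k(mn/\varepsilon))}$.

**Proof Idea.** A prompt affects later positions through a few analytic functions of $k$ variables. Their rounded Taylor coefficients form a short signature. We extend prompts one token at a time and keep one prompt for each signature.

**Theorem 4.5.** Assume ETH. For all $k\ge1$, $c,d\ge1$ and $\xi\in(0,1)$, the problem $\mathbf{Prompt}_{\mathcal F_k,c,d}[n^{1-\xi}]$ cannot be solved in time $2^{o(\Phi_k(n))}$, even for a single pair.

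**Proof Idea.** With $2^{O(D\log D)}$ tokens, the construction for Theorem 4.2 stores $D\log D$ bits at each of $D^k$ grid points. Repeating each test makes the gap nearly linear.

**Corollary 4.6.** Assume ETH and fix $c,d\ge1$, $C>0$ and $\xi\in(0,1)$. For every gap with $n^{-C}\le\varepsilon(n)\le n^{1-\xi}$, time $2^{O(\Phi_k(n))}$ suffices for all fixed transformers of head dimension $k$, and time $2^{o(\Phi_k(n))}$ does not suffice for $\mathcal F_k$.

Neither hardness gap can be enlarged much. The logits are bounded, so the empty prompt is always within $O(n)$ of optimal. A gap of $2^{-n^{o(1)}}$ can be decided in time $2^{n^{o(1)}}$ by Theorem 4.4, so under ETH it does not give an NP-hard problem.

The reduction also applies to greedy decoding.

**Proposition 4.7.** Let greedy decoding break ties toward the smallest token index. There is a fixed three-layer transformer for which the following is NP-hard: given $(x,y)$ and $m$ in unary, decide whether some prompt $\mathcal P$ of length at most $m$ makes the output on $\mathcal P\oplus x$ equal to $y$.

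## 5 Expressive limitation of prompts of any length

Consider partitions of the set of all prompts such that the losses of two prompts in one class differ by at most $\varepsilon$ on every pair of size at most $n$. Let $\mathcal N_{\mathcal F}(n,\varepsilon)$ be the least number of classes.

**Theorem 5.1.** If $\mathcal F$ has head dimension $k$ and $\varepsilon\in(0,1]$, then $\ln\mathcal N_{\mathcal F}(n,\varepsilon)=O(\Phi_k(n/\varepsilon))$. Moreover, $\ln\mathcal N_{\mathcal F_k}(n,1)=\Omega(\Phi_k(n))$.

Both bounds are unconditional. The upper bound shows that a prompt barely helps with a random answer, even if it is chosen after seeing that answer.

**Corollary 5.2.** Fix a query $x$ and let $y$ be uniform among the answers of length $r$. With probability at least $1-\gamma$, every prompt satisfies
$$\mathcal L(\mathcal F,\mathcal P\oplus x,y)\ge r\ln T-O\big(\Phi_k(\mathrm{len}(x)+r)\big)-\ln(1/\gamma).$$

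The counting argument of Yu et al. (Proposition 5.6) needs the prompt to be shorter than the answer. Counting classes of prompts removes that condition.

## 6 Generalization of prompts of any length

Let $\mathcal D$ be a distribution on pairs of size at most $n$, and let $S\sim\mathcal D^N$. Write $\mathcal A_{\mathcal D}(\mathcal P,\alpha)$ for the probability that $\mathcal L(\mathcal F,\mathcal P\oplus x,y)\le\alpha$ under $\mathcal D$. Write $\mathcal A_S(\mathcal P,\alpha)$ for the corresponding fraction of $S$.

**Theorem 6.1.** Fix $\alpha>0$ and $\varepsilon,\gamma\in(0,1)$. With probability at least $1-\gamma$, all prompts satisfy
$$\mathcal A_{\mathcal D}(\mathcal P,\alpha+\varepsilon)\ge\mathcal A_S(\mathcal P,\alpha)-\sqrt{\frac{O(\Phi_k(n/\varepsilon))+\ln(1/\gamma)}{2N}}.$$

Yu et al. (Theorem 6.3) show that $N$ must grow with the prompt length when the transformer may depend on $N$. Theorem 6.1 is consistent with this, since here the transformer is chosen first.

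## 7 Conclusion

Exact prompt optimization is NP-hard for one small transformer. Approximate optimization takes quasi-polynomial time for every fixed transformer in our model. Under ETH, the head dimension determines the worst-case order of the exponent.

**Limitation and future work.** The constants depend on the weights and $k$ is large in practice, so the algorithm is not practical. The lower bounds concern constructed transformers, not trained ones. We do not claim membership in NP for $\varepsilon=0$, which would require exact comparison of transcendental expressions. Upper bounds for arbitrary relative position matrices are not addressed.

## A Proofs of the lower bounds in Section 4

### A.1 The transformer $\mathcal F_k$

Besides $\sigma_0$, there are $T=4k+16$ tokens:

- a blank $\square$;
- counter tokens $\uparrow_1,\downarrow_1,\dots,\uparrow_{2k+1},\downarrow_{2k+1}$;
- write tokens $w_h^+,w_h^-$ for five *channels* $h=1,\dots,5$;
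- test tokens $\tau_1,\tau_2,\tau_3$.

The *counter* $C(t)\in\mathbb Z^{2k+1}$ records, for each subscript, the number of $\uparrow$ minus the number of $\downarrow$ among the first $t$ tokens. Write
$$C(t)/t=(q_1(t),q_2(t),u(t))\in\mathbb R^k\times\mathbb R^k\times\mathbb R.$$
This vector has $\ell_1$ norm at most 1.

The *key* $\kappa(t)$ is $q_1(t)$ if token $t$ is a write token of channel 1 or 2, and is 0 otherwise. The *value* $v_h(t)$ is $u(t)\pm1$ if token $t$ is $w_h^\pm$, and is 0 otherwise. At position $t$, define
$$Z_h=\sum_{r\le t}e^{q_h(t)\cdot\kappa(r)},\qquad s_h=\frac1{Z_h}\sum_{r\le t}e^{q_h(t)\cdot\kappa(r)}v_h(r)\qquad(h=1,2),$$
$$s_h=\frac1{Z_1}\sum_{r\le t}v_h(r)\qquad(h=3,4,5).$$
All $|s_h|$ are at most 2.

The *penalty* $g(t)\ge0$ depends on the token at position $t$.

- At $\tau_1$, it is $\|C(t)\|_1/t$ plus the fraction of the first $t$ tokens that are write tokens of channels 3, 4, 5.
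- At $\tau_2$, it is $|2u(t)-1|$.
- At $\tau_3$, it is $(|s_4|-|s_1+s_2-s_3|)_++\sum_{h=1,2}\big[(s_h-s_5)_++(-s_h-s_5)_+\big]$.
- At every other token, it is 0.

**Lemma A.1.** Two layers with integer weights, head dimension $k$ and $A=I$ compute $g(t)$, using one head in the first layer and two in the second.

*Proof.* Use one-hot embeddings, and store each new quantity in fresh coordinates. If $\chi\in\{0,1\}$ indicates that the current token belongs to a given set and $z\le8$, then
$$\chi z_+=(z-8(1-\chi))_+.$$
So one ReLU layer can multiply $z_+$ by $\chi$. For $|z|\le8$, it can also multiply $z=z_+-(-z)_+$ and $|z|=z_++(-z)_+$ by $\chi$.

The first layer has one head with zero scores, which computes all token frequencies. The vector $C(t)/t$ is linear in these, so the first FNN computes the key and the values.

The second layer has two heads, with scores $q_h(t)\cdot\kappa(r)$. Head 2 outputs $s_2$. Head 1 outputs $s_1,s_3,s_4,s_5$, because the key vanishes wherever $v_3,v_4$ or $v_5$ is nonzero. Finally,
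$$(|\rho|-|s|)_+=(s+\rho)_+-2s_++(s-\rho)_+.$$
Hence each case of $g$ is an integer combination of ReLUs of affine forms bounded by 8, and the second FNN computes $g$. ∎

The output layer gives $\sigma_0$ the logit $g(t)$ and all other tokens the logit 0. This defines $\mathcal F_k$.

Let $(x,y)$ have size $n$, with $\mathrm{len}(x)=1$ and $y$ ending in $\square$. Let $\mathrm{pen}(\mathcal P)$ be the sum of $g(t)$ over the last $n$ positions of $\mathcal P\oplus x\oplus y$. Each of these positions contributes $\ln(T+e^{g(t)})$ to the loss. This includes the last position, where $g=0$. Put $\alpha_0=n\ln(T+1)$. By convexity,
$$\mathcal L(\mathcal F_k,\mathcal P\oplus x,y)\ge\alpha_0+\frac{\mathrm{pen}(\mathcal P)}{T+1},\quad\text{with equality if }\mathrm{pen}(\mathcal P)=0.\tag{1}$$

### A.2 Sum systems

Let $D\ge2$ and $B\ge1$ be integers. Put $\mathcal I=\{0,\dots,D-1\}^k$ and $V=D^k$. A *$(D,B)$-system* consists of sets $U_{ij}\subseteq\{0,\dots,B\}$ for $i,j\in\mathcal I$. A *solution* consists of integers $a_i,b_j$ with $a_i+b_j\in U_{ij}$ for all $i,j$.

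After shifting $a$ and $b$ in opposite directions, we may assume $b_0=0$. Then all $|a_i|$ and $|b_j|$ are at most $B$.

**Lemma A.2.** For $\beta\ge1$, 3-colorability of a graph with at most $(V-1)\beta$ vertices reduces to solvability of a $(D,9^\beta)$-system, in time $\mathrm{poly}(V,9^\beta)$.

*Proof.* Split the vertices into groups of size at most $\beta$, indexed by $\mathcal I$, with group 0 empty. Encode the colorings of each group in base 3, so that the empty coloring has code 0. Let $U_{ij}$ contain $a+3^\beta b$ whenever $a$ and $b$ encode the restrictions to groups $i$ and $j$ of a proper coloring of their union.

A proper coloring of the graph gives a solution. Conversely, take a solution with $b_0=0$. The set $U_{00}$ forces $a_0=0$. The sets $U_{i0}$ and $U_{0j}$ then force $a_i$ and $b_j/3^\beta$ to be codes. By uniqueness of digits, $U_{ii}$ makes the two codes of group $i$ agree, and the sets $U_{ij}$ make the coloring proper. ∎

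The following reduction has two modes. The compact mode gives Theorem 4.2, and the unary mode gives Theorem 4.5.

**Proposition A.3.** From a $(D,B)$-system one can construct, in time $\mathrm{poly}(n)$, a pair $(x,y)$ of size $n$ as in (1), an integer $m<n$ and a number $G>0$ such that:

1. If the system is solvable, some prompt of length $m$ has $\mathrm{pen}(\mathcal P)=0$.
2. If it is not solvable, every prompt of any length has $\mathrm{pen}(\mathcal P)\ge G$.

In the *compact mode*, $n$ and $\log(1/G)$ are at most $\mathrm{poly}(D,B)$. In the *unary mode*, we may choose any integer $\nu\ge8V$. The ratios $n/\nu\ge1$ and $n/G$ are then independent of $\nu$ and at most $2^{O(D\log D+\log B)}$.

### A.3 Proof of Proposition A.3

**Step 1. Parameters.** Put $\Gamma=16kD(V^2+1)$ and $K=(8\Gamma^2)^{kD}$. With $\ell$ as in the table, put
$$p_0=4(V+1)\ell,\qquad E=200Bp_0,\qquad p_1=(V^2+1)E.$$

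| | compact mode | unary mode |
|---|---|---|
| $\nu$ | $8V$ | any integer $\ge8V$ |
| $\ell$ | least even integer with $2^\ell\ge48BK\nu$ | $48BK\nu$ |
| $L$ | $\mathrm{lcm}(1,\dots,\ell)$ | $\ell$ |
| $M$ | $\Gamma\ell p_1$ | $\Gamma$ |
| $\zeta$ | $1/(ML)$ | $1$ |

Finally, set
$$m=Mp_0,\qquad n=Mp_1,\qquad\delta=\nu\zeta,\qquad G=\frac{\ell\delta}{20n}.$$

Nair (1982) proved that $\mathrm{lcm}(1,\dots,\ell)\ge2^\ell$ for $\ell\ge7$. Thus $L\ge48BK\nu$ in both modes. Also $\delta\le m$ in both modes, and $\delta<1$ in the compact mode. The size claims follow from $\log K=O(D\log D)$ and, in the compact mode, $L\le\ell!$.

**Step 2. Events and writes.** Divide the positions into blocks of length $M$. An *event* in block $p$ has a token that is not a counter token, an *address* $(i,j)\in\mathcal I^2$, and an integer *numerator* $z_p$ with $|z_p|\le M/16$. It places its token at position $Mp$ and requires
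$$C(Mp)=(Mp\,i/\Gamma,\ Mp\,j/\Gamma,\ z_p).$$
This is an integer vector because $\Gamma$ divides $M$. At the event, $q_1=i/\Gamma$, $q_2=j/\Gamma$ and $u=z_p/(Mp)$.

For even $E'$, an *epoch of length $E'$* is one of the first $V^2+1$ consecutive intervals of $E'$ blocks. The events of an epoch will share one address and occupy consecutive blocks in its second half.

Such a schedule can be realized by filling the other positions with counter tokens and blanks. Between two events of one epoch, the counter must move by at most $2kDM/\Gamma+M/8\le M/4$ in $\ell_1$ norm, and $M-1$ positions are free. Before the first event of an epoch, at least $ME'/2$ positions are free. There the first $2k$ coordinates must move by at most $2kDM(V^2+1)E'/\Gamma=ME'/8$ in total, and the last coordinate by at most $M/8$.

**Lemma A.4.** Let $h$ be a channel and $z$ an integer with $|z|\le L$. In any $\ell$ consecutive blocks numbered at most $p_1$, there are events with tokens in $\{w_h^+,w_h^-,\square\}$ whose values $v_h$ sum to $z\zeta$.

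*Proof.* In the unary mode, use numerators 0, $|z|$ write tokens with the sign of $z$, and blanks for the other events.

In the compact mode, alternate $w_h^+$ and $w_h^-$, so that the terms $\pm1$ cancel. We need $\sum_pz_p/p=z/L$. Each of $1,\dots,\ell$ divides one of the block numbers, so $L$ divides their least common multiple $L'$. The integers $L'/p$ have greatest common divisor 1, so the extended Euclidean algorithm gives an integer solution.

Reduce every $z_p$ except the last modulo $p$, and move the integer parts to the last fraction. That fraction then has absolute value at most $\ell$. Hence $|z_p|\le\ell p_1\le M/16$ for all $p$. ∎

We call these events *writing $z\zeta$ to channel $h$*.

**Step 3. The task.** We number the positions of $x\oplus y$ from $m+1$ to $m+n$, as if they followed a prompt of length $m$ with $C(m)=0$. These are the *nominal* positions. With $\uparrow=\uparrow_{2k+1}$, the sequence begins with the prologue
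$$\tau_1^{\,m}\ \uparrow^{2m}\ (\uparrow\tau_2)^m.$$
Its first token is $x$. It ends at position $6m\le ME$ with counter $(0,0,3m)$.

Assign the $V^2$ epochs of length $E$ after the first to the addresses $(i,j)$. Call an integer $\theta\in[-24B,24B]$ *forbidden for $(i,j)$* if it differs by at least 2 from every element of $10U_{ij}$. The integer $-24B$ is always forbidden.

The first of these epochs starts by writing $\delta$ to channel 4 and $11B\delta$ to channel 5. Then, in the epoch of $(i,j)$, we do the following for each forbidden $\theta$.

1. Write to channel 3 so that its running total becomes $\theta\delta$.
2. Place $\ell$ events with token $\tau_3$ and numerator 0. These are the *tests of $(i,j,\theta)$*.

Each amount written is a multiple of $\zeta$ of absolute value at most $48B\nu\zeta\le L\zeta$. An epoch uses at most $2\ell+2\ell(48B+1)\le E/2$ blocks. Undoing the prologue's counter takes $3m\le ME/8$ further positions, which are available. The last event is at a position at most $n$, and we fill the rest with blanks.

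**Step 4. The effect of an arbitrary prompt.** Let $\mathcal P$ have length $m'$. For $h=1,2$, put
$$f_h(q)=\sum_{r\le m'}e^{q\cdot\kappa(r)}v_h(r),\qquad X_i=\frac{f_1(i/\Gamma)}\delta,\qquad Y_j=\frac{f_2(j/\Gamma)}\delta.$$
Let $\Delta_1$ be $\|C(m')\|_1$ plus the number of write tokens of channels 3, 4, 5 in $\mathcal P$. The *defect* of $\mathcal P$ is the integer $\Delta=\Delta_1+|m'-m|$. Let $C_*$ be the last coordinate of $C(m')$.

**Lemma A.5.** The total penalty in the prologue is 0 if $\Delta=0$, and is always at least $\min(\Delta,m)/21$.

*Proof.* A token $\tau_1$ at actual position $t$ has penalty $\Delta_1/t$. The $r$-th token $\tau_2$ is at $t=m'+3m+2r$, and there $u=(C_*+2m+r)/t$. Its penalty is $\Delta_2/t$, where $\Delta_2=|2C_*+m-m'|$.

We have $\Delta\le3\Delta_1+\Delta_2$ and $t\le6m+\Delta$. So the total is at least $m\Delta/(3(6m+\Delta))\ge\min(\Delta,m)/21$. If $\Delta=0$, then $\Delta_1=\Delta_2=0$. ∎

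**Lemma A.6.** Suppose $\Delta\le\delta/100$. At each test of $(i,j,\theta)$ we have $Z_1\le2n$ and
$$\frac{Z_1g}\delta=(\rho-|X+\lambda Y-\theta'|)_++(|X|-R)_++(|\lambda Y|-R)_+.\tag{2}$$
Here $|\lambda-1|\le1/(48B)$, and $(X,Y,\theta',\rho,R)$ is within $2\Delta/\delta\le0.02$ of $(X_i,Y_j,\theta,1,11B)$ in each coordinate.

*Proof.* Put $\lambda=Z_1/Z_2$, $Y=Z_2s_2/\delta$ and $(X,\theta',\rho,R)=Z_1(s_1,s_3,s_4,s_5)/\delta$. The estimates below give $\rho,R>0$, and then (2) is the definition of $g$.

Every event of the answer has nominal position in $[300Bm,n]$. Since $|m'-m|\le m/100$, its actual position $t$ is at least $299Bm$. Nonzero keys occur only in the prompt, and all scores lie in $[-1,1]$. Hence $|Z_h-t|\le(e-1)m'\le2m$. This gives $Z_1\le2n$ and $|\lambda-1|\le4/(297B)\le1/(48B)$.

The answer does not write to channels 1 and 2, so $X=f_1(q_1(t))/\delta$. If $C'$ denotes the first $k$ coordinates of $C(m')$, then
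$$q_1(t)-i/\Gamma=\big(C'+(m-m')i/\Gamma\big)/t,$$
which has $\ell_1$ norm at most $\Delta/t$. On the unit $\ell_1$ ball, $f_1$ has Lipschitz constant at most $2em'\le t$. Thus $|X-X_i|\le\Delta/\delta$, and likewise $|Y-Y_j|\le\Delta/\delta$.

It remains to compare the totals of channels 3, 4, 5 with their nominal values. In the compact mode, $\Delta<1$ forces $\Delta=0$, so they are equal. In the unary mode, each write token of these channels in the prompt contributes at most 2 in absolute value. Each of the at most $p_1$ write events of the answer changes by $|C_*|/t\le|C_*|/(ME)$. These changes sum to at most $|C_*|(V^2+1)/M\le|C_*|$. So each total changes by at most $2\Delta$. ∎

**Step 5. Storing an assignment.**

**Lemma A.7.** For any integers $a_i,b_j\in[-B,B]$, there is a prompt with defect 0 and no test tokens such that $|X_i-10a_i|\le1/4$ and $|Y_j-10b_j|\le1/4$ for all $i,j$.

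*Proof.* The matrix $(e^{i\cdot i'/\Gamma^2})_{i,i'\in\mathcal I}$ is the $k$-th tensor power of the Vandermonde matrix with nodes $e^{r/\Gamma^2}$, $0\le r<D$. These nodes lie in $[1,e]$ and are at least $\Gamma^{-2}$ apart. So each Lagrange basis polynomial has coefficients of absolute value at most $(4\Gamma^2)^D$. The inverse Vandermonde matrix therefore has $\ell_\infty$ operator norm at most $D(4\Gamma^2)^D\le(8\Gamma^2)^D$, and the inverse of the tensor power has norm at most $K$.

Hence there are reals $\omega_{i'}$ with $|\omega_{i'}|\le10BK\delta$ and
$$\sum_{i'}e^{i\cdot i'/\Gamma^2}\omega_{i'}=10a_i\delta\qquad(i\in\mathcal I).$$
Round them to the nearest multiples of $\zeta$. Each sum changes by at most $eV\zeta/2\le\delta/4$, and the rounded numbers have absolute value at most $L\zeta$. Obtain $\omega'_{i'}$ from $b$ in the same way.

The prompt consists of $V+1$ epochs of length $4\ell$. For each $i'\in\mathcal I$, one of the first $V$ epochs has address $(i',0)$ and writes $\omega_{i'}$ to channel 1 and $\omega'_{i'}$ to channel 2. The keys of these writes are $i'/\Gamma$. The last epoch has one event, in its final block, with token $\square$, address $(0,0)$ and numerator 0. This prompt has length $m$ and $C(m)=0$. ∎

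**Step 6. Proof of claim 1.** Store a solution by Lemma A.7. The prologue has no penalty. At a test of $(i,j,\theta)$, Lemma A.6 applies with $\Delta=0$. Both $|X_i|$ and $|\lambda Y_j|$ are at most $11B$, and $|(\lambda-1)Y_j|\le1/4$. So $X_i+\lambda Y_j$ is within $3/4$ of $10(a_i+b_j)\in10U_{ij}$, and its distance from $\theta$ exceeds 1. All three terms of (2) vanish.

**Step 7. Proof of claim 2.** Suppose $\mathrm{pen}(\mathcal P)<G$. We construct a solution. Since $G\le\delta/2100$ and $\delta\le m$, Lemma A.5 gives $\Delta<\delta/100$.

Let $\theta$ be forbidden for $(i,j)$. One of its $\ell$ tests has $g<\delta/(20n)$, so that (2) is less than $0.1$. The last two terms show that $|X|$ and $|\lambda Y|$ are less than $11B+0.12$. Hence $|X_i|$, $|Y|$ and $|Y_j|$ are at most $12B$. The first term gives $|X+\lambda Y-\theta'|>0.88$. Therefore
$$|X_i+Y_j-\theta|>0.88-0.06-0.25>1/2.$$

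Every address has a forbidden integer, so $|X_i+Y_j|\le24B$ for all $i,j$. An integer nearest to $X_i+Y_j$ thus lies in $[-24B,24B]$ and is not forbidden. So there is $c_{ij}\in U_{ij}$ with $|X_i+Y_j-10c_{ij}|\le3/2$. Combining four of these inequalities gives
$$10\,|c_{ij}-c_{i0}-c_{0j}+c_{00}|\le6.$$
The integer inside the absolute value is therefore 0. Thus $a_i=c_{i0}$ and $b_j=c_{0j}-c_{00}$ form a solution. This proves Proposition A.3. ∎

### A.4 Proof of Theorem 4.2

For membership in NP, guess the prompt and evaluate its loss to within a third of the gap. This takes polynomial time by Appendix B.1.

For hardness, take a graph with $v\ge1$ vertices. Apply Lemma A.2 with $k=\beta=1$ and $D=v+1$, and then the compact mode of Proposition A.3. Append blanks to $y$ until $c\,\mathrm{len}(y)^d\ge m$ and the new size $n$ satisfies $3\cdot2^{-n^\xi}\le G/(T+1)$. Polynomially many blanks suffice, and they add no penalty.

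With $\alpha_0=n\ln(T+1)$ for the new size, choose a dyadic $\alpha\in[\alpha_0,\alpha_0+2^{-n}]$. If the graph is 3-colorable, (1) gives a $(c,d)$-prompt of loss $\alpha_0\le\alpha$. Otherwise every prompt, of any length, has loss at least $\alpha_0+3\cdot2^{-n^\xi}>\alpha+2^{-n^\xi}$. ∎

### A.5 Proof of Theorem 4.5

Take a graph with $v$ vertices. Let $D\ge2$ be least such that $(D^k-1)\beta\ge v$, where $\beta=\lceil D\ln D\rceil$. Then $v=\Theta(D^{k+1}\log D)$. Apply Lemma A.2 and the unary mode of Proposition A.3.

The ratio $H=n/G$ is $2^{O(D\log D)}$ and does not depend on $\nu$. Choose $\nu=2^{O(D\log D)}$ with $\nu\ge8V$ and $\nu^\xi\ge3(T+1)H$. Then $n=2^{O(D\log D)}$. Since $n\ge\nu$,
$$\frac G{T+1}=\frac n{(T+1)H}\ge3n^{1-\xi}.$$
Choose a dyadic $\alpha\in[\alpha_0,\alpha_0+1]$. By (1) and $m\le\mathrm{len}(y)$, solving this instance of $\mathbf{Prompt}_{\mathcal F_k,c,d}[n^{1-\xi}]$ decides 3-colorability.

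The reduction takes time $2^{O(D\log D)}=2^{o(v)}$. As $\Phi_k$ is nondecreasing,
$$\Phi_k(n)=O\!\left(\frac{(D\log D)^{k+1}}{(\log D)^k}\right)=O(v).$$
An algorithm with time $2^{o(\Phi_k(n))}$ would decide 3-colorability in time $2^{o(v)}$, contrary to ETH. ∎

### A.6 Proof of Proposition 4.7

Add to $\mathcal F_1$ a layer with a uniform head, which computes the average $\bar g$ of the penalties so far. Let $\sigma_1=\uparrow_1$, and let $\chi$ indicate that the current token is $\sigma_1$. Give $\sigma_0,\sigma_1,\sigma_2$ the logits $2\chi-1,\ -\bar g,\ 0$, and give the other tokens the logit $-1$.

Use $x\oplus y$ from Appendix A.4 as the query and $\sigma_1$ as the answer. The query ends in a blank, so the first generated token is $\sigma_1$ exactly when $\bar g=0$. The token generated after $\sigma_1$ is always $\sigma_0$.

For a colorable graph, the prompt of Lemma A.7 gives $\bar g=0$, because it contains no test tokens. For any other graph, every prompt gives $\bar g>0$. ∎

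## B Proofs of the upper bounds in Section 4

### B.1 Boundedness and evaluation

A head outputs a convex combination of linear images of its input rows, and each FNN is Lipschitz. By induction on the layers, all hidden rows are bounded by a constant depending only on $\mathcal F$, as observed by Yu et al. (Lemma D.1). The scores and logits are therefore bounded, and each softmax denominator at position $t$ is $\Theta(t)$.

A forward pass thus has a constant number of stages, each consisting of averages and Lipschitz operations on bounded sets. So hidden rows and losses can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length.

### B.2 Proof of Proposition 4.3

With one layer and $A=I$, the logits at a position depend only on its token and on the token counts up to that position. Hence the loss depends on the prompt only through its token counts. For a length bound $m=\mathrm{poly}(n)$, there are at most $(m+1)^T$ count vectors. Evaluate one prompt for each to within a third of the gap. ∎

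### B.3 Proof of Theorem 4.4

Consider a prompt $\mathcal P$ of length $m\ge1$, followed by any sequence. For a head with input rows $h_t$, put
$$q_t=\rho^{-1}h_tW_QA^{t-m},\qquad\kappa_r=\rho A^{m-r}W_Kh_r^\top,\qquad v_r=h_rW_V.$$
The score is $q_t\cdot\kappa_r$. Since $A$ is orthogonal, there are constants $\rho,R\ge1$ such that $\|q_t\|_\infty\le1$, $\|\kappa_r\|_1\le R$ and $\|v_r\|_\infty\le R$ on all inputs.

The *profile* of $\mathcal P$ at this head is
$$\Psi_{\mathcal P}(q)=\frac1m\sum_{r\le m}e^{q\cdot\kappa_r}(1,v_r),\qquad q\in[-1,1]^k.$$
By causality it depends only on $\mathcal P$. Let $\mathrm{dist}(\mathcal P,\mathcal P')$ be the maximum of $\|\Psi_{\mathcal P}(q)-\Psi_{\mathcal P'}(q)\|_\infty$ over all $q$ and all heads of all layers.

**Lemma B.1.** There is a constant $C_0\ge1$ such that, for prompts of lengths $m,m'\ge1$ and every nonempty sequence $z$,
$$\|\mathcal F(\mathcal P\oplus z)-\mathcal F(\mathcal P'\oplus z)\|_\infty\le C_0\Big(\mathrm{dist}(\mathcal P,\mathcal P')+\mathrm{len}(z)\Big|\frac1m-\frac1{m'}\Big|\Big).$$

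*Proof.* Let $\epsilon_0$ be the quantity in parentheses. We show by induction on the layers that corresponding rows of $z$ in the two runs differ by $O(\epsilon_0)$. Their embeddings are equal.

At the $i$-th position of $z$, consider the vector
$$\frac m{m+i}\,\Psi_{\mathcal P}(q_{m+i})+\frac i{m+i}\cdot\frac1i\sum_{r=1}^ie^{q_{m+i}\cdot\kappa_{m+r}}(1,v_{m+r}).\tag{3}$$
Its first coordinate is at least $e^{-R}$. The head's output is obtained by dividing the other coordinates by the first.

The vectors $q_{m+i},\kappa_{m+r},v_{m+r}$ are images of input rows under linear maps of bounded norm, and these maps are the same in both runs. By induction, the vectors differ by $O(\epsilon_0)$. The profiles and the summands of (3) are bounded and Lipschitz, with constants depending only on $\mathcal F$. The two profiles differ by at most $\epsilon_0$, and
$$\Big|\frac m{m+i}-\frac{m'}{m'+i}\Big|\le i\,\Big|\frac1m-\frac1{m'}\Big|\le\epsilon_0.$$
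So (3), and hence the head's output, changes by $O(\epsilon_0)$. The residual connection, the FNN and the output layer are Lipschitz, which completes the proof. ∎

Each coordinate of log-softmax is 2-Lipschitz in the maximum norm. So if all logits change by at most $\epsilon_1$, the loss on a task of size $n$ changes by at most $2n\epsilon_1$.

**Lemma B.2.** For $\eta\in(0,1/16]$, each nonempty prompt can be given an *$\eta$-signature* from a set of size $2^{O(\Phi_k(1/\eta))}$, so that equal signatures imply $\mathrm{dist}\le4\eta$. The signature is computable in time $\mathrm{poly}(\mathrm{len}(\mathcal P),\log(1/\eta))$.

*Proof.* Expand over multi-indices $a\in\mathbb N^k$:
$$\Psi_{\mathcal P}(q)=\sum_a\mu_aq^a,\qquad\mu_a=\frac1m\sum_{r\le m}\frac{\kappa_r^a}{a!}(1,v_r).$$
The multinomial theorem gives $\sum_{|a|=s}\|\mu_a\|_\infty\le R^{s+1}/s!$. So the terms of degree above some $s_0=O(\log(1/\eta)/\log\log(1/\eta))$ contribute at most $\eta$.

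Put $J=(s_0+1)^k$. For each head and each coordinate of each $\mu_a$ with $|a|\le s_0$, compute a multiple of $\eta/J$ within $\eta/J$ of it. The signature is this list. It has $O(J)$ entries, each with $O(J/\eta)$ possible values. So the logarithm of the number of signatures is $O(J\log(J/\eta))=O(\Phi_k(1/\eta))$.

If two signatures agree, the truncated series differ by at most $2\eta$, and the two tails add at most $2\eta$. The time bound follows from Appendix B.1. ∎

We now prove the theorem. From here on, $m$ is the given length bound. Put $\eta=\varepsilon/(16C_0mn)$, and let $\mathcal R_0$ contain only the empty prompt.

1. For $t=1,\dots,m$, extend every prompt of $\mathcal R_{t-1}$ by each of $\sigma_1,\dots,\sigma_T$. Form $\mathcal R_t$ by keeping one extension for each $\eta$-signature that occurs.
2. Evaluate the loss of every prompt in $\bigcup_t\mathcal R_t$ to within $\varepsilon/4$, and return one with the least estimate.

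By Lemma B.2, the time is $\mathrm{poly}(mn/\varepsilon)\,2^{O(\Phi_k(1/\eta))}=2^{O(\Phi_k(mn/\varepsilon))}$.

Let $\mathcal P^*$ be optimal, with length $m^*\le m$. Let $\mathcal P_0$ be empty. For $1\le t\le m^*$, let $\mathcal P_t\in\mathcal R_t$ have the signature of $\mathcal P_{t-1}\oplus\mathcal P^*[t]$. Let $\mathcal Q_t$ be $\mathcal P_t$ followed by the last $m^*-t$ tokens of $\mathcal P^*$.

The prompts $\mathcal Q_{t-1}$ and $\mathcal Q_t$ differ only in their prefixes of length $t$, and these prefixes have the same signature. By Lemma B.1, the two losses differ by at most $8C_0n\eta=\varepsilon/(2m)$. Since $\mathcal Q_0=\mathcal P^*$, the retained prompt $\mathcal Q_{m^*}=\mathcal P_{m^*}$ is within $\varepsilon/2$ of optimal. The evaluation errors add at most $\varepsilon/2$. ∎

## C Proofs of Sections 5 and 6

### C.1 Proof of Theorem 5.1

For the upper bound, put $\eta=\varepsilon/(16C_0n^2)$. Classify nonempty prompts by their $\eta$-signature and by $\lfloor1/(\eta\,\mathrm{len}(\mathcal P))\rfloor$. Give the empty prompt its own class. There are $2^{O(\Phi_k(n/\varepsilon))}$ classes. By Lemma B.1, losses within a class differ by at most $2nC_0(4\eta+n\eta)\le\varepsilon$.

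For the lower bound, use the unary mode with $B=D^D$. Choose $\nu=2^{O(D\log D)}$ so that $G>T+1$. The pairs then have a common size $n_D\le2^{C_1D\log D}$ for a constant $C_1$.

For $a\in\{0,\dots,B\}^{\mathcal I}$, let $\mathcal P_a$ be the prompt of Lemma A.7 that stores $(a,0)$. Let $(x,y_a)$ be the pair for the system $U_{ij}=\{a_i\}$. By Step 6, $\mathcal P_a$ has no penalty on this pair.

If $a'_i\ne a_i$, then $\theta=10a'_i$ is forbidden for $(i,0)$. Under $\mathcal P_{a'}$, the first term of (2) is at least $1/4$ at all $\ell$ tests of $(i,0,\theta)$. So its penalty is at least $\ell\delta/(8n_D)>G$. By (1), the losses of $\mathcal P_a$ and $\mathcal P_{a'}$ differ by more than 1.

Thus $\ln\mathcal N_{\mathcal F_k}(n_D,1)\ge V\ln B=D^{k+1}\ln D$. For large $n$, take the largest $D$ with $2^{C_1D\log D}\le n$. Then $D=\Theta(\log n/\log\log n)$ and $D^{k+1}\ln D=\Omega(\Phi_k(n))$. ∎

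### C.2 Proof of Corollary 5.2

Let $\mathcal N=\mathcal N_{\mathcal F}(\mathrm{len}(x)+r,1)$, and pick one representative from each class. If a prompt has loss at most $\alpha$ on $(x,y)$, its representative generates $y$ with probability at least $e^{-\alpha-1}$. Each representative does so for at most $e^{\alpha+1}$ answers. Such answers therefore form a fraction at most $\mathcal Ne^{\alpha+1}/T^r$ of all answers of length $r$. Take $\alpha=r\ln T-\ln\mathcal N-1-\ln(1/\gamma)$ and apply Theorem 5.1. ∎

### C.3 Proof of Theorem 6.1

Take a partition into $\mathcal N=\mathcal N_{\mathcal F}(n,\varepsilon)$ classes. For each class, let $\phi(x,y)$ indicate that some prompt of the class has loss at most $\alpha$ on $(x,y)$. Every prompt $\mathcal P$ of the class satisfies
$$\mathbf 1[\mathcal L(\mathcal F,\mathcal P\oplus x,y)\le\alpha]\le\phi(x,y)\le\mathbf 1[\mathcal L(\mathcal F,\mathcal P\oplus x,y)\le\alpha+\varepsilon]$$
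on all pairs of size at most $n$. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$, all $\mathcal N$ functions satisfy
$$\mathbb E_{\mathcal D}\,\phi\ge\mathbb E_S\,\phi-\sqrt{\frac{\ln\mathcal N+\ln(1/\gamma)}{2N}}.$$
Combining the two displays with Theorem 5.1 proves the claim. ∎
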